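# A SQUARE-ROOT THRESHOLD FOR THE AVERAGING TIMES IN ALTERNATING MEANS OF TWO NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration that applies in turn the integral means, over a time $t_n\ge1$, of two nonexpansive semigroups on closed convex subsets of a Hilbert space. The semigroups have a common fixed point but need not commute, and the relaxation parameters satisfy $0\le\beta_n\le b<1$. We ask for which parameters the iteration always converges weakly to a common fixed point. In infinite dimension, if $\inf\beta_n>0$ and $\{t_n\}$ is concave, this happens exactly when $t_n=O(\sqrt n)$. If instead $\beta_n\equiv0$, it happens exactly when $\{t_n\}$ is bounded. In each finite dimension greater than one, the exact condition is $\sum 1/t_n=\infty$. The counterexamples are built from square roots of Markov semigroups.

*2020 Mathematics Subject Classification:* 47H20, 47H09, 47H25, 47J26.

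*Keywords:* Nonexpansive semigroups, ergodic means, Mann iteration, weak convergence, Hellinger distance.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{S(s):s\ge0\}$ of nonexpansive self-mappings of $C$ such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and every orbit $s\mapsto S(s)x$ is continuous. Its common fixed points form a closed convex set $F(\mathcal S)$. Its *means* are the nonexpansive mappings

$$M(t)x=\frac1t\int_0^tS(s)P_Cx\,ds,\qquad x\in H,\ t>0. \tag{1.1}$$

If $F(\mathcal S)\neq\emptyset$, then $M(t)x$ converges weakly to a point of $F(\mathcal S)$ as $t\to\infty$, by a theorem of Baillon and Brezis [2]. Iterative methods built on means therefore usually let the averaging time tend to infinity. Shimizu and Takahashi [9] did so in a Halpern iteration. Atsushiba and Takahashi [1] did so in a Mann iteration, with the Cesàro means of two commuting mappings. Chancelier [5] treated finitely many semigroups by a hybrid projection method with auxiliary relaxation parameters.

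In 2013, Ye and Huang [10] considered two closed convex sets. The set $C_1$ carries a firmly nonexpansive resolvent $S_r$ and $W$-mappings $W_n$, while $C_2$ carries a semigroup with means $M(t)$. Their method is a viscosity perturbation of

$$x_{n+1}=\beta_nx_n+(1-\beta_n)M(t_n)W_nS_rx_n,$$

and their hypothesis on the times is

$$t_n\to\infty,\qquad \sup_n|t_{n+1}-t_n|<\infty. \tag{1.2}$$

This suggests the symmetric problem in which both sets carry semigroups and both semigroups enter through their means. Let $\mathcal S_i$ be a nonexpansive semigroup on $C_i$ with means $M_i(t)$, for $i=1,2$, and assume that $\Gamma:=F(\mathcal S_1)\cap F(\mathcal S_2)\ne\emptyset$. Consider

$$x_1\in H,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)M_2(t_n)M_1(t_n)x_n. \tag{1.3}$$

**We always assume that $0\le\beta_n\le b<1$ and $t_n\ge1$.** The case $\inf t_n>0$ reduces to this one by rescaling time. We call $\{\beta_n\},\{t_n\}$ *admissible for $H$* if (1.3) converges weakly to a point of $\Gamma$ for all such $C_1,C_2,\mathcal S_1,\mathcal S_2$ and all $x_1$. Which times are admissible, and is (1.2) still the right hypothesis?

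For linear semigroups the means tend to orthogonal projections, so long averaging looks harmless. In the nonlinear case it can destroy convergence, and we determine how long is too long. Put

$$B_n=1+\sum_{j=1}^n\beta_j .$$

We prove the following.

1. In every Hilbert space, the parameters are admissible if $\{t_n\}$ is bounded or if $|t_{n+1}^2-t_n^2|=O(\beta_n)$.
2. In infinite dimension, the condition $t_n^2=O(B_n)$ is necessary whenever $\{t_n\}$ is nondecreasing or has bounded increments. If $\beta_n\equiv0$, it is necessary for every sequence $\{t_n\}$.
3. If $2\le\dim H<\infty$, the parameters are admissible if and only if $\sum1/t_n=\infty$.

For example, $t_n=n^\mu$ with $\mu\ge0$ is admissible exactly in the following ranges.

| | $\beta_n\equiv0$ | $\beta_n\equiv\beta\in(0,1)$ |
|---|---|---|
| $2\le\dim H<\infty$ | $\mu\le1$ | $\mu\le1$ |
| $\dim H=\infty$ | $\mu=0$ | $\mu\le1/2$ |

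Thus (1.2) suffices for (1.3) in finite dimension. In infinite dimension, even with constant positive relaxation, the bound has to be placed on the increments of $t_n^2$. We know of no earlier upper limit of this kind for (1.3).

The square root has a simple explanation. The steps of a Mann iteration have length at most of order $B_n^{-1/2}$ (compare [6]), so the iterates need about $\sqrt{B_n}$ steps to travel a unit distance. On the other hand, the means may need about $t_n$ steps to detect that the iterates are away from $\Gamma$. If $t_n$ is much larger than $\sqrt{B_n}$, the iterates can pass a wrong point infinitely often without being detected.

Our counterexample uses two known ideas. One is a slow drift along the unit sphere, which goes back to Genel and Lindenstrauss [7]. Bauschke and Tung [4] have a recent example of this type for Cesàro means. Those examples concern strong convergence, whereas here weak convergence fails. The other idea is the classical fact that Markov operators contract the Hellinger distance (see Luise and Savaré [8]).

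## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The first lemma recalls Browder's demiclosedness principle and a form of Opial's lemma.

**Lemma 2.1.** ([3])

1. *If $T:C\to C$ is nonexpansive, $y_k\in C$, $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $Ty=y$.*
2. *Let $\emptyset\ne\Gamma\subset H$. If $\|x_n-p\|$ is nonincreasing for each $p\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

In the next two lemmas, $\mathcal S$ is a nonexpansive semigroup on $C$ with means (1.1), and $p\in F(\mathcal S)$.

**Lemma 2.2.** *Let $x\in H$ and $t>0$. Put $u(s)=S(s)P_Cx$, $y=M(t)x$ and $\varepsilon=(\|x-p\|^2-\|y-p\|^2)^{1/2}$. Then*

$$\|x-P_Cx\|^2+\frac1t\int_0^t\|u(s)-y\|^2ds\le\varepsilon^2. \tag{2.1}$$

*Moreover, if $|t'-t|\le t/2$, then*

$$\|M(t')x-y\|\le10\,\varepsilon\,\frac{|t'-t|}{t'}. \tag{2.2}$$

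*Proof.* We have $\|u(s)-p\|^2\le\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2$. Together with the variance identity

$$\frac1t\int_0^t\|u(s)-p\|^2ds=\|y-p\|^2+\frac1t\int_0^t\|u(s)-y\|^2ds,$$

this gives (2.1). In particular, $\int_0^t\|u(s)-y\|\,ds\le t\varepsilon$.

The function $r\mapsto\|u(r+h)-u(r)\|$ is nonincreasing. Hence, for $r\ge t/2$ and $0\le h\le t/2$,

$$\|u(r+h)-u(r)\|\le\frac2t\int_0^{t/2}\|u(s+h)-u(s)\|\,ds\le4\varepsilon .$$

Choose $r_0\in[t/2,t]$ with $\|u(r_0)-y\|\le2\varepsilon$. For $s\in[t/2,3t/2]$, comparing $u(s)$ with $u(t)$ and $u(t)$ with $u(r_0)$ gives $\|u(s)-y\|\le10\varepsilon$. Now (2.2) follows from $t'(M(t')x-y)=\int_t^{t'}(u(s)-y)\,ds$. □

Lemma 2.3 does not assert that $x_k-y_k\to0$, which may be false. A one-sided inequality between the weak limits takes its place.

**Lemma 2.3.** *Let $t_k\ge1$, $x_k\rightharpoonup z$ and $y_k:=M(t_k)x_k\rightharpoonup z'$. Assume that*

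$$t_k\big(\|x_k-p\|^2-\|y_k-p\|^2\big)\to0 .$$

*Then $z\in C$, $z'\in F(\mathcal S)$, and*

$$\langle v-p,\,z'-z\rangle\ge0\qquad\text{for all }v\in C. \tag{2.3}$$

*In particular,*

$$\|z'-z\|^2\le\|z'-p\|^2-\|z-p\|^2. \tag{2.4}$$

*Proof.* Put $u_k(s)=S(s)P_Cx_k$. By (2.1), $x_k-P_Cx_k\to0$, so $z\in C$. Also by (2.1), $\int_0^1\|u_k(s)-y_k\|^2ds\to0$. After passing to a subsequence, $u_k(s)-y_k\to0$ for all $s$ in a set $Z\subset(0,1)$ of full measure.

Given $h\in(0,1)$, choose $s$ with $s,s+h\in Z$. Then

$$\|S(h)y_k-y_k\|\le\|y_k-u_k(s)\|+\|u_k(s+h)-y_k\|\to0 .$$

By Lemma 2.1, $S(h)z'=z'$. Hence $z'\in F(\mathcal S)$.

For $v\in C$ and $s\in Z$,

$$\|y_k-v\|\le\|y_k-u_k(s)\|+\|x_k-v\|+\|S(s)v-v\|.$$

Let $k\to\infty$ and then $s\to0$. Since the sequences are bounded, we obtain $\limsup_k(\|y_k-v\|^2-\|x_k-v\|^2)\le0$. But

$$\|y_k-v\|^2-\|x_k-v\|^2=\|y_k-p\|^2-\|x_k-p\|^2-2\langle v-p,y_k-x_k\rangle ,$$

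and the right side tends to $-2\langle v-p,z'-z\rangle$. This proves (2.3). The choice $v=z$ gives (2.4). □

A *Markov semigroup* on a $\sigma$-finite measure space $X$ is a strongly continuous semigroup $\{Q(s)\}$ of positive linear operators on $L^1(X)$ that preserve integrals. We write $L^2_+(X)$ for the cone of nonnegative functions in $L^2(X)$. Part (1) below is the Hellinger contraction property, and we include its short proof.

**Lemma 2.4.** *Let $\{Q(s)\}$ be a Markov semigroup, and put $S(s)x=(Q(s)x^2)^{1/2}$ for $x\in L^2_+(X)$.*

1. *$\{S(s)\}$ is a nonexpansive semigroup on $L^2_+(X)$, and $\|S(s)x\|=\|x\|$.*
2. *If $x,y\in L^2_+(X)$ are unit vectors, $q\ge0$ and $Q(s)x^2\ge(1-q)y^2$, then $\|S(s)x-y\|\le\sqrt{2q}$.*

*Proof.* The semigroup law and the norm identity are immediate. Continuity follows from $|\sqrt f-\sqrt g|^2\le|f-g|$. For $x,y\in L^2_+(X)$, apply $Q(s)$ to $2xy\le\lambda x^2+\lambda^{-1}y^2$ and take the infimum over rational $\lambda>0$. This gives $Q(s)(xy)\le S(s)x\cdot S(s)y$ almost everywhere. Integrating, we get $\langle x,y\rangle\le\langle S(s)x,S(s)y\rangle$, which proves (1).

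In (2) we have $\langle S(s)x,y\rangle\ge\sqrt{\max\{1-q,0\}}\ge1-q$, and the claim follows. □

## 3. Main Results

**Theorem 3.1.** *Let $H$ be any real Hilbert space, $0\le\beta_n\le b<1$ and $t_n\ge1$. Assume one of the following:*

(i) *$\{t_n\}$ is bounded;*

(ii) *there is $K\ge1$ such that $|t_{n+1}^2-t_n^2|\le K\beta_n$ for all $n$.*

*Then, whenever $\Gamma\neq\emptyset$, the sequence (1.3) converges weakly to a point of $\Gamma$.*

*Proof.* The argument has four steps.

**Step 1. A summability estimate.** For $p\in\Gamma$ put

$$y_n=M_1(t_n)x_n,\quad w_n=M_2(t_n)y_n,\quad d_n=\|w_n-x_n\|,\quad \varepsilon_n=\big(\|x_n-p\|^2-\|w_n-p\|^2\big)^{1/2}.$$

Note that $\varepsilon_n^2$ is the sum of the nonnegative numbers $\|x_n-p\|^2-\|y_n-p\|^2$ and $\|y_n-p\|^2-\|w_n-p\|^2$. From (1.3),

$$\|x_{n+1}-p\|^2=\|x_n-p\|^2-(1-\beta_n)(\varepsilon_n^2+\beta_nd_n^2).$$

So, for every $p\in\Gamma$, the sequence $\|x_n-p\|$ is nonincreasing and

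$$\sum_n(\varepsilon_n^2+\beta_nd_n^2)<\infty. \tag{3.1}$$

This step uses neither (i) nor (ii).

By Lemma 2.1, it remains to show that $x_{n_k}\rightharpoonup z$ implies $z\in\Gamma$. Passing to a subsequence, we may assume one of two cases:

(A) $\sup_kt_{n_k+j}<\infty$ for every $j\ge0$;

(B) condition (ii) holds and $t_{n_k}\to\infty$.

Indeed, under (ii) we have $t_{n_k+j}^2\le t_{n_k}^2+Kj$.

**Step 2. In case (A), $z\in\Gamma$.** By a diagonal argument we may assume that, for every $j\ge0$,

$$x_{n_k+j}\rightharpoonup z_j,\qquad y_{n_k+j}\rightharpoonup z_j',\qquad w_{n_k+j}\rightharpoonup z_j'',\qquad\beta_{n_k+j}\to b_j\le b .$$

Then $z_0=z$ and

$$z_{j+1}-z_j=(1-b_j)(z_j''-z_j). \tag{3.2}$$

By (3.1) and (A), Lemma 2.3 applies to both means, for every $j$ and every $p\in\Gamma$. It gives $z_j\in C_1$, $z_j'\in F(\mathcal S_1)$ and $z_j''\in F(\mathcal S_2)$. Since $w_n\in C_2$, we have $\operatorname{dist}(x_{n+1},C_2)\le b\operatorname{dist}(x_n,C_2)$. Hence $z_j\in C_2$ as well.

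Adding the two inequalities (2.3) and using (3.2), we get

$$\langle v-p,z_{j+1}-z_j\rangle\ge0\qquad(v\in C_1\cap C_2,\ p\in\Gamma).$$

Take $v=z_i$ and sum over the indices from $i$ to $j-1$. Then $\langle z_i-p,z_j-z_i\rangle\ge0$, that is,

$$\|z_j-z_i\|^2\le\|z_j-p\|^2-\|z_i-p\|^2\qquad(i\le j,\ p\in\Gamma). \tag{3.3}$$

The sequence $\{z_j\}$ is bounded, so by (3.3) it converges strongly to some $z_\infty$. By (3.2), $z_j''\to z_\infty$. By (2.4),

$$\|z_j'-z_j\|^2+\|z_j''-z_j'\|^2\le\|z_j''-p\|^2-\|z_j-p\|^2\to0 .$$

Thus $z_j'\to z_\infty$, and therefore $z_\infty\in\Gamma$. We may now take $p=z_\infty$ and $i=0$ in (3.3). Letting $j\to\infty$ gives $z=z_\infty\in\Gamma$.

**Step 3. In case (B), the iterates hardly move during the $t_{n_k}$ steps after $n_k$.** Fix $p\in\Gamma$. Write $N=n_k$, $\tau=t_N$ and $N'=N+\lceil\tau\rceil-1$, with $k$ large.

Since $\tau^2\le t_1^2+K\sum_{j<N}\beta_j$, there is a largest $l<N$ such that $K\sum_{j=l}^{N-1}\beta_j\ge\tau^2/4$. By maximality,

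$$K\sum_{j=l}^{N'}\beta_j\le\frac{\tau^2}4+K(\tau+2)\le\frac{\tau^2}2. \tag{3.4}$$

By (ii), it follows that $\tau^2/2\le t_j^2\le3\tau^2/2$ for $l\le j\le N'+1$. In particular $t_l\to\infty$, so $l\to\infty$ as $k\to\infty$. Hence

$$\delta_k:=\Big(\sum_{j\ge l}(\varepsilon_j^2+\beta_jd_j^2)\Big)^{1/2}\to0 .$$

For $l\le j\le N'$ we have

$$\frac{|t_{j+1}-t_j|}{t_{j+1}}\le\frac{K\beta_j}{t_{j+1}(t_j+t_{j+1})}\le\frac{K\beta_j}{\tau^2},$$

and $|t_{j+1}-t_j|\le t_j/2$ because $\tau$ is large. Put $G_t=M_2(t)M_1(t)$. Two applications of (2.2) give

$$\|G_{t_{j+1}}x_j-w_j\|\le\|M_1(t_{j+1})x_j-y_j\|+\|M_2(t_{j+1})y_j-w_j\|\le\frac{20K\beta_j\varepsilon_j}{\tau^2}.$$

Since $\|x_{j+1}-x_j\|=(1-\beta_j)d_j$ and $\|w_j-x_{j+1}\|=\beta_jd_j$, we obtain

$$d_{j+1}\le\|x_{j+1}-x_j\|+\|G_{t_{j+1}}x_j-w_j\|+\|w_j-x_{j+1}\|\le d_j+\frac{20K\beta_j\varepsilon_j}{\tau^2}. \tag{3.5}$$

By the choice of $l$, some $j_0\in[l,N-1]$ satisfies $d_{j_0}\le2\sqrt K\,\delta_k/\tau$. By (3.4) and the Cauchy–Schwarz inequality, $\sum_{j=l}^{N'}\beta_j\varepsilon_j\le\tau\delta_k/\sqrt{2K}$. Summing (3.5) from $j_0$ onward, we conclude that

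$$d_n\le\frac{17\sqrt K\,\delta_k}{\tau},\qquad\|x_n-x_N\|\le17\sqrt K\,\delta_k\qquad(N\le n\le N'). \tag{3.6}$$

**Step 4. In case (B), $z\in\Gamma$.** The interval $[N,N']$ contains at least $\tau$ integers. One of them, say $n_k'$, therefore satisfies $\varepsilon_{n_k'}^2\le\delta_k^2/\tau$. Then

$$t_{n_k'}\varepsilon_{n_k'}^2\le2\delta_k^2\to0 .$$

By (3.6), both $x_{n_k'}$ and $w_{n_k'}$ converge weakly to $z$. We may assume that $y_{n_k'}\rightharpoonup z'$. Lemma 2.3, applied to the two means, gives $z'\in F(\mathcal S_1)$, $z\in F(\mathcal S_2)$ and

$$\|z'-z\|^2\le\|z'-p\|^2-\|z-p\|^2,\qquad\|z-z'\|^2\le\|z-p\|^2-\|z'-p\|^2 .$$

Adding these inequalities shows that $z=z'$, so $z\in\Gamma$. □

Summing condition (ii) gives $t_n^2=O(B_n)$. The next theorem shows that this rate cannot be improved.

**Theorem 3.2.** *Let $\dim H=\infty$, $0\le\beta_n\le b<1$ and $t_n\ge1$. Assume one of the following:*

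(i) *$\sup_nt_n^2/B_n=\infty$, and there is $K\ge0$ such that $t_{n+1}\ge t_n-K$ for all $n$;*

(ii) *$\beta_n\equiv0$ and $\{t_n\}$ is unbounded.*

*Then there are a closed convex cone $C=C_1=C_2\subset H$, nonexpansive semigroups $\mathcal S_1,\mathcal S_2$ on $C$ with $0\in\Gamma$, and a point $x_1\in C$ such that the sequence (1.3) does not converge weakly.*

*Proof.* We shall move a bump function along one track after another. All the tracks pass through a common interval. The first semigroup runs a slow clock on that interval, so that its mean records the averaging time. The second semigroup reads the clock and advances the bump along the corresponding track. There are five steps.

**Step 1. The space and the curves.** Let $X$ be the disjoint union, with Lebesgue measure, of

- copies $I_k$ of $[0,1)$, for $k\ge0$;
- copies $D_k$ and $\hat D_k$ of $(-\infty,0)$, for $k\ge1$.

The space $L^2(X)$ is separable, so we may identify it with a closed subspace of $H$. Put $C=L^2_+(X)$.

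For $k\ge1$, identify each of the tracks

$$A_k=D_k\cup I_0,\qquad\hat A_k=\hat D_k\cup I_k$$

with $(-\infty,1)$. The tracks $A_k$ share the interval $I_0$. The tracks $\hat A_k$ are disjoint from each other and from every $A_j$. For a function $\psi$ on $\mathbb R$, let $\iota_k\psi$ be its restriction to $(-\infty,1)$, placed on $A_k$ and extended by zero. Define $\hat\iota_k\psi$ in the same way with $\hat A_k$.

The construction depends on numbers

$$0<\theta_k\le1,\qquad L_k\ge1+\theta_k,\qquad0<r_k\le1,\qquad R_k\ge R_{k-1}\qquad(k\ge1), \tag{3.7}$$

where $r_0=R_0=1$. They will be chosen in Step 4.

Let $\phi(\xi)=\kappa\xi^2(1-\xi)^2$ on $[0,1]$ and $\phi=0$ elsewhere, where $\kappa>0$ is such that $\|\phi\|_2=1$. Put

$$\phi_a=\phi(\cdot-a),\qquad c(a)=\Big(\int_1^\infty\phi_a^2\Big)^{1/2},\qquad g_k=\iota_k\phi_{-L_k},\qquad\hat g_k=\hat\iota_k\phi_{-L_k}.$$

The functions $g_k$ and $\hat g_k$ are supported in $D_k$ and $\hat D_k$, respectively. Define unit vectors of $C$ by

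$$v_k(a)=\iota_k\phi_a+c(a)g_{k+1},\qquad\hat v_k(a)=\hat\iota_k\phi_a+c(a)\hat g_{k+1}\qquad(a\in\mathbb R).$$

Let $e$ be the copy of $\phi$ on $I_0$. Then

$$v_k(-L_k)=g_k,\qquad v_k(0)=e,\qquad v_k(a)=g_{k+1}\ \ (a\ge1),\qquad\langle g_k,e\rangle=0. \tag{3.8}$$

The function $\phi$ has two weak derivatives in $L^2(\mathbb R)$, so $a\mapsto\phi_a$ is a $C^2$ curve in $L^2(\mathbb R)$. The function $c$ equals $0$ for $a\le0$ and $1$ for $a\ge1$. Its square belongs to $C^2(\mathbb R)$ and is positive for $a>0$. On $[0,1]$ we have $c(a)=a^{5/2}\sqrt{\pi(a)}$, where $\pi$ is a polynomial that is positive on $[0,1]$. Hence $c\in C^2(\mathbb R)$.

Consequently there is an absolute constant $\Lambda$ that bounds $\|\phi'\|_2$ and the first two derivatives of every curve $v_k$. By Taylor's formula, for $0\le\beta\le1$,

$$\big\|\beta v_k(a)+(1-\beta)v_k(a+\theta_k)-v_k\big(a+(1-\beta)\theta_k\big)\big\|\le\Lambda\beta\theta_k^2. \tag{3.9}$$

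**Step 2. The semigroups.** Let $Q_1(s)$ be the evolution of densities under the following jump process.

- A particle in $D_k$ jumps at rate $R_k$ to the point of $\hat D_k$ with the same coordinate, and then stays there.
- A particle in $I_k$, $k\ge0$, jumps at rate $r_k$ to the point of $I_{k+1}$ with the same coordinate.

Thus $Q_1$ is the direct sum of Markov semigroups with bounded generators on the spaces $L^1(D_k\cup\hat D_k)$ and $L^1(\bigcup_kI_k)$. So it is a Markov semigroup on $X$.

Next define $\Pi_k:L^1(\hat A_k)\to L^1(X)$ by

$$\Pi_k(\hat\iota_k\psi)=\iota_k\big(\psi(\cdot-\theta_k)\big)+\Big(\int_{1-\theta_k}^1\psi\Big)g_{k+1}^2 .$$

This operator moves mass from $\hat A_k$ to $A_k$ and advances it by $\theta_k$. Mass that runs off the end is placed on the next track with density $g_{k+1}^2$. The operator is positive and preserves integrals, and the functions in its range vanish on every $\hat A_j$.

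For $f\in L^1(X)$, let $f_k$ be the part of $f$ on $\hat A_k$, and put $f_0=f-\sum_{k\ge1}f_k$. The formula

$$Q_2(s)f=f_0+\sum_{k\ge1}\Big(e^{-R_ks}f_k+(1-e^{-R_ks})\Pi_kf_k\Big)$$

defines a second Markov semigroup. Put $S_i(s)x=(Q_i(s)x^2)^{1/2}$. By Lemma 2.4, $\mathcal S_1$ and $\mathcal S_2$ are nonexpansive semigroups on $C$, and both fix $0$.

**Step 3. The action of the means on the curves.** Let $T_k$ be the time at which the first process, started in $I_0$, reaches $I_k$. It is a sum of independent exponential variables with rates $r_0,\dots,r_{k-1}$. Hence

$$E_k:=\int_0^\infty\sqrt{2\,\mathbb P(T_k>s)}\,ds$$

is finite and depends only on $r_0,\dots,r_{k-1}$. At time $s$ the particle is in $I_k$ with probability at least $1-\mathbb P(T_k>s)-r_ks$.

Put $\chi(a)=0$ for $a\le-1$ and $\chi(a)=1$ for $a>-1$. The function $v_k(a)$ has parts on $D_k$, $I_0$ and $D_{k+1}$, and the part on $I_0$ vanishes if $a\le-1$. Treating the three parts separately and using $R_{k+1}\ge R_k$, we find

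$$Q_1(s)v_k(a)^2\ge\big(1-e^{-R_ks}-\chi(a)\mathbb P(T_k>s)-r_ks\big)\,\hat v_k(a)^2 .$$

Apply Lemma 2.4(2), use the subadditivity of the square root, and average over $s\in[0,t]$. For $t\ge1$ this gives

$$\|M_1(t)v_k(a)-\hat v_k(a)\|\le\frac3{R_k}+\frac{\chi(a)E_k}t+\sqrt{2r_kt}. \tag{3.10}$$

For the second semigroup, put $\tilde g_{k+1}=\iota_{k+1}\phi_{-L_{k+1}+\theta_{k+1}}$. By (3.7), it is supported in $D_{k+1}$, and $\Pi_{k+1}\hat g_{k+1}^2=\tilde g_{k+1}^2$. Therefore

$$Q_2(s)\hat v_k(a)^2\ge(1-e^{-R_ks})\,w^2,$$

where $w\in C$ is the unit vector defined by

$$w^2=\iota_k\phi_{a+\theta_k}^2+\big(c(a+\theta_k)^2-c(a)^2\big)g_{k+1}^2+c(a)^2\tilde g_{k+1}^2 .$$

As above, $\|M_2(t)\hat v_k(a)-w\|\le3/R_k$.

If $\tilde g_{k+1}$ is replaced by $g_{k+1}$, the formula for $w^2$ becomes $v_k(a+\theta_k)^2$. For each $\gamma\ge0$ the function $\zeta\mapsto\sqrt{\gamma+\zeta^2}$ is $1$-Lipschitz, so

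$$\|w-v_k(a+\theta_k)\|\le c(a)\|\tilde g_{k+1}-g_{k+1}\|\le\Lambda c(a)\theta_{k+1}.$$

Let $\Phi_n=\beta_nI+(1-\beta_n)M_2(t_n)M_1(t_n)$. Combining the last two estimates with (3.9) and (3.10), we obtain

$$\begin{aligned}&\big\|\Phi_nv_k(a)-v_k\big(a+(1-\beta_n)\theta_k\big)\big\|\\&\qquad\le\Lambda\beta_n\theta_k^2+\frac{\chi(a)E_k}{t_n}+\Lambda c(a)\theta_{k+1}+\frac6{R_k}+\sqrt{2r_kt_n}.\end{aligned} \tag{3.11}$$

**Step 4. The choice of the parameters.** Put $\eta_k=2^{-k-4}$ and $m_1=1$. Suppose that $m_k$, $r_0,\dots,r_{k-1}$ and $R_{k-1}$ have been chosen, so that $E_k$ is known. We shall choose an integer $N>m_k$ and a number $\theta_k$. They determine positions $a_{k,n}$, $n\ge m_k$, by

$$a_{k,N}=-1,\qquad a_{k,n+1}=a_{k,n}+(1-\beta_n)\theta_k .$$

We put $L_k=-a_{k,m_k}$, and let $m_{k+1}$ be the first $n$ with $a_{k,n}\ge1$. We require (3.7) and

$$\Lambda\theta_k^2\sum_{m_k\le n<m_{k+1}}\beta_n\le\eta_k,\qquad E_k\sum_{N<n<m_{k+1}}\frac1{t_n}\le\eta_k. \tag{3.12}$$

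*Case (i).* The ratio $\rho=t_N/\sqrt{B_N}$ takes arbitrarily large values at arbitrarily large $N$. Put $\theta_k=(t_N\sqrt{B_N})^{-1/2}$. Then

$$\theta_k^2B_N=\rho^{-1},\qquad\theta_kt_N=\rho^{1/2},\qquad\theta_k\le\rho^{-1/2}.$$

For $\rho\ge1$, the number $\ell=m_{k+1}-N$ satisfies

$$\ell\le\frac3{(1-b)\theta_k}=\frac{3t_N}{(1-b)\sqrt\rho}.$$

If $\rho$ is large, it follows that $t_n\ge t_N-K\ell\ge t_N/2$ for $N\le n\le m_{k+1}$. Hence

$$\theta_k^2\sum_{n<m_{k+1}}\beta_n\le\theta_k^2(B_N+\ell)\le\frac1\rho+\frac3{(1-b)\sqrt\rho},\qquad\sum_{N<n<m_{k+1}}\frac1{t_n}\le\frac6{(1-b)\sqrt\rho}.$$

Choose $N$ with $(1-b)(N-m_k)\ge1$, which ensures $L_k\ge1+\theta_k$, and with $\rho$ so large that (3.12) holds and

$$\Lambda m_k\theta_k\le\eta_k. \tag{3.13}$$

*Case (ii).* Put $\theta_k=1$ and choose $N>m_k$ with $t_{N+1}\ge E_k/\eta_k$. Then $a_{k,n}=n-N-1$, $L_k\ge2$ and $m_{k+1}=N+2$, and (3.12) holds. Moreover,

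$$c(a_{k,n})=0\qquad(m_k\le n<m_{k+1}). \tag{3.14}$$

In both cases, we finish stage $k$ by taking $r_k\in(0,1]$ so small and $R_k\ge R_{k-1}$ so large that

$$\sum_{m_k\le n<m_{k+1}}\Big(\frac6{R_k}+\sqrt{2r_kt_n}\Big)\le\eta_k. \tag{3.15}$$

**Step 5. The iterates do not converge weakly.** Put

$$\bar x_n=v_k(a_{k,n})\qquad(m_k\le n\le m_{k+1}).$$

By (3.8), the two definitions at $n=m_{k+1}$ agree, and $\bar x_{m_k}=g_k$.

Sum (3.11) over $m_k\le n<m_{k+1}$ with $a=a_{k,n}$. The first two terms contribute at most $2\eta_k$, by (3.12). The third contributes at most $\eta_{k+1}$, by (3.13) for the index $k+1$ in case (i), and by (3.14) in case (ii). The last two contribute at most $\eta_k$, by (3.15). Thus

$$\sum_{n\ge1}\|\Phi_n\bar x_n-\bar x_{n+1}\|\le4\sum_{k\ge1}\eta_k=\frac14 .$$

Start (1.3) at $x_1=g_1$. Each $\Phi_n$ is nonexpansive, so $\|x_n-\bar x_n\|\le1/4$ for all $n$. By (3.8),

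$$\langle x_{m_k},e\rangle\le\frac14\qquad\text{for all }k .$$

On the other hand, each stage contains an index $n$ with $\|\bar x_n-e\|\le\eta_k$. In case (i), take $n$ with $|a_{k,n}|\le\theta_k$ and use (3.13). In case (ii), take $n=N+1$. Therefore

$$\liminf_{n\to\infty}\langle x_n,e\rangle\le\frac14<\frac34\le\limsup_{n\to\infty}\langle x_n,e\rangle ,$$

and $\{x_n\}$ does not converge weakly. □

In finite dimension the threshold is different, and it does not depend on the relaxation.

**Theorem 3.3.** *Let $2\le\dim H<\infty$, $0\le\beta_n\le b<1$ and $t_n\ge1$. The parameters are admissible for $H$ if and only if $\sum_n1/t_n=\infty$.*

*Proof.* Suppose that $\sum1/t_n=\infty$, and use the notation of Theorem 3.1. By (3.1), $t_n\varepsilon_n^2\to0$ along a subsequence. Along a further subsequence, $x_n\to z$, $y_n\to z'$ and $w_n\to z''$ in norm, and then $\|z-p\|=\|z''-p\|$. By Lemma 2.3, we have $z'\in F(\mathcal S_1)$, $z''\in F(\mathcal S_2)$ and

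$$\|z'-z\|^2+\|z''-z'\|^2\le\|z''-p\|^2-\|z-p\|^2=0 .$$

So $z\in\Gamma$. Since $\|x_n-z\|$ is nonincreasing, the whole sequence converges to $z$.

Suppose now that $\sum1/t_n<\infty$. On the quadrant $\mathbb R^2_+\subset H$ put

$$S_1(s)(\xi_1,\xi_2)=\Big(e^{-s}\xi_1,\ \sqrt{\xi_2^2+(1-e^{-2s})\xi_1^2}\Big),$$

and define $S_2(s)$ by exchanging the roles of the coordinates. These are nonexpansive semigroups, by Lemma 2.4 on a two-point space, and $\Gamma=\{0\}$.

The second coordinate of $S_1(s)(\xi_1,\xi_2)$ is at least $(1-e^{-s})\xi_1$. Hence the second coordinate of $M_1(t)(\xi_1,\xi_2)$ is at least $\omega(t)\xi_1$, where

$$\omega(t)=1-\frac{1-e^{-t}}t\in(0,1).$$

The symmetric statement holds for $M_2(t)$. So the first coordinate of $x_{n+1}$ is at least $\omega(t_n)^2$ times that of $x_n$. Since $\prod_n\omega(t_n)>0$, the sequence started at $(1,0)$ does not tend to $0$. □

Theorems 3.1 and 3.2 together give the following exact criteria.

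**Corollary 3.1.** *Let $\dim H=\infty$, $0\le\beta_n\le b<1$ and $t_n\ge1$.*

1. *Assume that $\inf\beta_n>0$ and $0\le t_{n+1}-t_n=O(t_n/n)$; the latter holds for every concave sequence $\{t_n\}$. Then the parameters are admissible if and only if $t_n=O(\sqrt n)$.*
2. *If $\beta_n\equiv0$, the parameters are admissible if and only if $\{t_n\}$ is bounded.*
3. *If $\beta_n=bn^{-\lambda}$ and $t_n=n^\mu$, where $0<b<1$ and $\lambda,\mu\ge0$, the parameters are admissible if and only if $\mu=0$ or $\lambda+2\mu\le1$.*

*Proof.* (1) A concave sequence that is bounded below is nondecreasing, and it satisfies $t_{n+1}-t_n\le(t_n-t_1)/(n-1)$ for $n\ge2$. So it meets the hypothesis. If $t_n=O(\sqrt n)$, then $t_{n+1}^2-t_n^2=O(t_n^2/n)=O(\beta_n)$, and Theorem 3.1(ii) applies. Otherwise Theorem 3.2(i) applies, because $B_n\le n+1$.

(2) This follows from Theorem 3.1(i) and Theorem 3.2(ii).

(3) If $\mu=0$, Theorem 3.1(i) applies. If $\lambda+2\mu\le1$, then $t_{n+1}^2-t_n^2=O(n^{2\mu-1})=O(\beta_n)$, and Theorem 3.1(ii) applies. In the remaining case, $\mu>0$ and $\lambda+2\mu>1$. We have $B_n=O(n^{1-\lambda})$ for $\lambda<1$ and $B_n=O(\log(n+1))$ for $\lambda\ge1$. Hence $t_n^2/B_n\to\infty$, and Theorem 3.2(i) applies. □

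Finally, we return to hypothesis (1.2).

**Corollary 3.2.** *Let $0<\inf\beta_n\le\sup\beta_n<1$ and $\nu>0$. Consider the assertion that every sequence $t_n\ge1$ with*

$$t_n\to\infty,\qquad\sup_n|t_{n+1}^\nu-t_n^\nu|<\infty$$

*gives admissible parameters for $H$. If $2\le\dim H<\infty$, the assertion holds if and only if $\nu\ge1$. If $\dim H=\infty$, it holds if and only if $\nu\ge2$.*

*Proof.* If $\nu\ge1$, then $t_n=O(n)$, so $\sum1/t_n=\infty$ and Theorem 3.3 applies. If $\nu\ge2$, then $|t_{n+1}^2-t_n^2|\le|t_{n+1}^\nu-t_n^\nu|$, and Theorem 3.1(ii) applies. For the converse statements, take $t_n=n^{1/\nu}$ in Theorem 3.3 and in Theorem 3.2(i), respectively. □

**Remark 3.1.** These results do not conflict with the theorem of [10], which involves only one mean. In infinite dimension, and for $\beta_n\not\equiv0$, they do not classify all irregular sequences of times. For example, they leave open the unbounded sequences that satisfy $t_n^2=O(B_n)$ but violate condition (ii) of Theorem 3.1.
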